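# When do the medians of a triangle of positive-definite matrices meet?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the medians of a geodesic triangle with symmetric positive-definite $n\times n$ vertices $P_1,P_2,P_3$ have a common point. Suppose that $n=2$, or that $n$ is arbitrary and the largest eigenvalue of each $P_i^{-1}P_j$ is at most twice its smallest. We prove that the medians meet if and only if the triangle lies in a totally geodesic surface. The vertices are then simultaneously congruent either to diagonal matrices or to the images of three $2\times2$ matrices under a representation of $SL(2,\mathbb R)$. A single point interior to three cevians already forces this conclusion. Under the same assumptions, the Riemannian mean lies on all three medians only for flat triangles and equilateral hyperbolic ones. For larger triangles with $n\ge3$, we settle the question of the medians only for block-diagonal matrices with blocks of order at most two.

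**Key words.** geometric mean, positive-definite matrices, medians, Ceva's theorem, totally geodesic surfaces

**AMS subject classifications.** 47A64, 15B48, 53C35

## 1. Introduction

Archimedes located the center of gravity of a triangle at the point where its medians cross. In the Euclidean plane this point has two other descriptions. It minimizes the sum of the squared distances to the vertices. It is also obtained by averaging two vertices and then averaging the result with the third, with weights $2/3$ and $1/3$, in whichever order the vertices are taken.

Moakher [10] used the first description to define the geometric mean of several positive-definite matrices; see also Bhatia and Holbrook [2]. He observed that for matrices the two-step procedure depends on the order. He also noted that the $2\times2$ matrices of determinant one form a hyperbolic plane, where the medians still meet [4], and he identified the geometric mean of three such matrices with their meeting point [10, section 3.3 and Figure 1].

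It is known that the medians of a triangle of matrices can fail to meet [1, section 6.3], and the mean of Bini, Meini, and Poloni [3] repeatedly replaces a triangle by three points on its medians. Szirmai [11] proved a form of Ceva's theorem in $\mathbb H^2\times\mathbb R$, the geometry of all $2\times2$ positive-definite matrices, taking as cevians certain curves on a surface that spans the triangle. To our knowledge, it has not been asked *which* triangles of matrices have concurrent geodesic medians, or when the common point is the geometric mean.

We show that concurrency is a rigid phenomenon. Assume that $n=2$, or that the largest eigenvalue of each $P_i^{-1}P_j$ is at most twice its smallest. The second assumption is independent of $n$ and leaves the determinants unrestricted. Then there are only two possibilities. Either the triangle lies in a totally geodesic Euclidean or hyperbolic plane, or no triple of cevians has a common interior point. In the latter case, no choice of positive weights reconciles the three orders of the two-step procedure. Classical results such as Cartan's axiom of planes [5] draw conclusions from a hypothesis imposed throughout a manifold. Here the incidences in one triangle produce an exact copy of $\mathfrak{sl}(2,\mathbb R)$, unless the triangle is flat. We also find that the identification made in [10] holds for a nondegenerate hyperbolic triangle only when it is equilateral.

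Section 2 collects the geometric tools. In section 3 we prove the characterization, first in arbitrary dimension under the eigenvalue bound and then for $2\times2$ matrices without it, and we apply it to the geometric mean. Section 4 states what remains open.

## 2. Preliminaries

Let $\mathcal P(n)$, $n\ge2$, be the cone of real symmetric positive-definite matrices, and let $\mathcal{SP}(n)$ consist of those of determinant one. We give the space of all real $n\times n$ matrices the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$, with norm $|\cdot|$. The operator norm of a linear map on this space is written $\|\cdot\|$.

For symmetric $Z$, the map $\operatorname{ad}Z=[Z,\cdot\,]$ is self-adjoint and exchanges symmetric and skew-symmetric matrices. Its norm is the spread $\operatorname{spr}Z=\lambda_{\max}(Z)-\lambda_{\min}(Z)$.

### 2.1. Geodesics and the projective distance

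The geodesics of $\mathcal P(n)$ are the curves $Ce^{tS}C^T$, with $C$ invertible and $S$ symmetric. The one from $P$ to $Q$ is
$$P\#_tQ=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2}.$$
The geometric mean $\mathfrak G(P_1,P_2,P_3)$ is the unique $G\in\mathcal P(n)$ with $\sum_i\operatorname{Log}(P_i^{-1}G)=0$ [10, Proposition 3.4]. Both constructions commute with congruences.

Hilbert's projective distance is
$$h(P,Q)=\ln\frac{\lambda_{\max}(P^{-1}Q)}{\lambda_{\min}(P^{-1}Q)}.$$
For $0\le t\le1$, the operation $\#_t$ is monotone and jointly homogeneous [1]. Hence
$$h(R,P\#_tQ)\le\max\{h(R,P),h(R,Q)\}.\tag{2.1}$$
If $\alpha P\le Q\le\alpha'P$ and $t<t'$, then $P\#_{t'}Q$ lies between $\alpha^{t'-t}P\#_tQ$ and $\alpha'^{\,t'-t}P\#_tQ$. Since the logarithm is operator monotone,
$$\operatorname{spr}\big(\operatorname{Log}(P\#_{t'}Q)-\operatorname{Log}(P\#_tQ)\big)\le(t'-t)\,h(P,Q).\tag{2.2}$$

### 2.2. Geodesics in logarithmic coordinates

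We use the analytic functions
$$\varphi(x)=\frac{\sinh x-x}{\cosh x-1}=\sum_{k\ge1}c_kx^{2k-1}=\frac x3-\frac{x^3}{90}+\frac{x^5}{2520}-\cdots,\qquad \chi(x)=\frac{x^2}{\cosh x-1}.$$
Here $\varphi$ is the derivative of $x\coth(x/2)$, so $|c_k|=8k\zeta(2k)/(2\pi)^{2k}$. Also $\chi(0)=2$ and $\chi'(x)=-x\varphi'(x)$. Throughout the paper we put
$$D=\ln2,\qquad L=0.35,\qquad\varepsilon=LD^2<0.169.$$
Summing the series gives
$$\sum_{k\ge1}(2k-1)|c_k|D^{2k-2}<L,\qquad\sum_{k\ge2}(2k-1)^2|c_k|D^{2k-2}<0.051.\tag{2.3}$$

**Proposition 2.1.** *Let $\Gamma(t)$ be a geodesic, $\gamma=\operatorname{Log}\Gamma$, and $X=\operatorname{ad}\gamma$. There is a constant skew-symmetric matrix $J$ such that*
$$\gamma''=-\Big(\frac d{dt}\varphi(X)\Big)J,\qquad\chi(X)J=[\gamma,\gamma'].\tag{2.4}$$

*Proof.* The matrix $\Gamma'\Gamma^{-1}$ is constant, and it equals $\frac{e^X-1}{X}\gamma'$ by the formula for the derivative of the exponential. Its symmetric part $Y=\frac{\sinh X}X\gamma'$ and its skew-symmetric part $J=\frac{\cosh X-1}X\gamma'$ are therefore constant. The definitions of $\varphi$ and $\chi$ give $\gamma'=Y-\varphi(X)J$ and $\chi(X)J=X\gamma'$. ∎

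We also need elementary interpolation bounds. If a vector function $V$ vanishes at $0$ and $1$, then $V(t)$ is $-t(1-t)/2$ times a weighted average of $V''$. If moreover $|V''|\le K$, then
$$|V(t)|\le\tfrac12t(1-t)K\le\tfrac18K,\qquad|V'(t)|\le\tfrac12K,\qquad|V'(\tfrac12)|\le\tfrac14K.\tag{2.5}$$

### 2.3. Totally geodesic surfaces

Put $E_1=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $E_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Every element of $\mathcal{SP}(2)$ has the form
$$Q=e^{re}=(\cosh r)I+(\sinh r)e,\qquad e=(\cos\vartheta)E_1+(\sin\vartheta)E_2,\quad r\ge0.\tag{2.6}$$
This is the hyperboloid model of $\mathbb H^2$. The segment from $Q$ to $Q'$ consists of the nonnegative combinations of $Q$ and $Q'$, normalized to determinant one. Its midpoint is the normalized sum [10, Proposition 3.11].

Let $S^k(g)$ be the matrix of $g^{\otimes k}$ in an orthonormal basis of the symmetric tensors over $\mathbb R^2$. A *standard representation* of $SL(2,\mathbb R)$ is a direct sum
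$$\rho=S^{k_1}\oplus\dots\oplus S^{k_l},\qquad k_i\ge0,\quad\sum_i(k_i+1)=n.$$
It commutes with transposition, so $\rho(Q\#_tQ')=\rho(Q)\#_t\rho(Q')$.

**Lemma 2.2.** *Let $\Pi$ be a plane of symmetric matrices with $[\Pi,\Pi]\ne0$ and $[\Pi,[\Pi,\Pi]]\subset\Pi$. Then $\exp\Pi=O\rho(\mathcal{SP}(2))O^T$ for an orthogonal $O$ and a standard representation $\rho$.*

*Proof.* Take an orthonormal basis $e_1,e_2$ of $\Pi$ and put $W=[e_1,e_2]$. Self-adjointness of $\operatorname{ad}e_i$ gives $[e_1,W]=|W|^2e_2$ and $[e_2,W]=-|W|^2e_1$. Hence $E_i\mapsto2e_i/|W|$ defines a representation of $\mathfrak{sl}(2,\mathbb R)$ that commutes with transposition. It is an orthogonal sum of irreducible representations, each equivalent to the differential of some $S^k$. If $T$ realizes such an equivalence, then $T^TT$ is scalar by Schur's lemma, so $T$ can be taken orthogonal. ∎

The complete totally geodesic surfaces through $I$ are the sets $\exp\Pi$ for planes with $[\Pi,[\Pi,\Pi]]\subset\Pi$ [9, Chapter IV, Theorem 7.2]. Thus each is either flat or of the form just described.

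## 3. Medians and cevians

In what follows, $(i,j,k)$ is a cyclic permutation of $(1,2,3)$. The *median* from $P_i$ is the segment joining $P_i$ to $P_j\#_{1/2}P_k$. A triangle is *degenerate* if its vertices lie on one geodesic.

**Definition 3.1.** A matrix $G$ is a *Ceva point* of $P_1,P_2,P_3$ if there are $s_i,t_i\in(0,1)$ such that
$$G=P_i\#_{s_i}(P_j\#_{t_i}P_k),\qquad i=1,2,3.$$

**Definition 3.2.** The triangle $P_1,P_2,P_3$ is *planar* if, for some invertible $C$, one of the following holds.

- (F) $P_i=C\Lambda_iC^T$ with diagonal $\Lambda_i$. We then call the triangle *flat*.
- (H) $P_i=C\rho(Q_i)C^T$ with $Q_i\in\mathcal{SP}(2)$ and $\rho$ a standard representation.

By section 2.3, the planar triangles are exactly those contained in a complete totally geodesic surface. Degenerate triangles are flat.

**Proposition 3.3.** *The medians of a planar triangle pass through a common Ceva point. In cases* (F) *and* (H)*, respectively, such a point is*
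$$C(\Lambda_1\Lambda_2\Lambda_3)^{1/3}C^T\qquad\text{and}\qquad C\rho\Big(\frac{Q_1+Q_2+Q_3}{\sqrt{\det(Q_1+Q_2+Q_3)}}\Big)C^T.\tag{3.1}$$
*A common point of the medians of any nondegenerate triangle is a Ceva point.*

*Proof.* Case (F) is Euclidean in logarithmic coordinates. In case (H), the sum $Q_1+Q_2+Q_3$ is a positive combination of $Q_i$ and the midpoint of $Q_j,Q_k$. For the last assertion, suppose that the common point is a vertex or the midpoint of a side. Then some median has two distinct points in common with a side, which makes the triangle degenerate. ∎

The normalized sum in (3.1) is the classical hyperbolic centroid [8].

Our task is the converse. Given a Ceva point, apply a congruence that moves it to $I$, and put
$$a_i=\operatorname{Log}P_i,\qquad\gamma_i(t)=\operatorname{Log}(P_j\#_tP_k),\qquad V_i(t)=\gamma_i(t)-(1-t)a_j-ta_k.$$
With $p_i=(1-s_i)/s_i>0$, Definition 3.1 becomes $\gamma_i(t_i)=-p_ia_i$, that is,
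$$p_ia_i+(1-t_i)a_j+t_ia_k=-V_i(t_i).\tag{3.2}$$

### 3.1. Characterization in arbitrary dimension

**Theorem 3.4.** *Let $P_1,P_2,P_3\in\mathcal P(n)$ satisfy $h(P_i,P_j)\le\ln2$ for all $i,j$. The following are equivalent:*

1. *the three medians have a common point;*
2. *the triangle has a Ceva point;*
3. *the triangle is planar.*

By Proposition 3.3, it suffices to show that (2) implies (3). Assume (3.2), and set
$$u_i=a_k-a_j,\qquad\omega_i=[a_j,a_k],\qquad\Omega=\omega_1+\omega_2+\omega_3.$$
Then $\sum_iu_i=0$ and $[u_i,u_j]=\Omega$. We will measure the failure of $u_1,u_2,\Omega$ to span a Lie algebra and show that this failure is at most $0.98$ times itself.

Repeated use of (2.1) shows that every point of every side is within distance $D$ of the Ceva point. Together with (2.2), this gives
$$\operatorname{spr}\gamma_i(t)\le D,\qquad\operatorname{spr}\gamma_i'(t)\le D,\qquad\operatorname{spr}u_i\le D.$$
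Let $X_i$ and $J_i$ be given by Proposition 2.1. From (2.3) and $\chi'=-x\varphi'$ we obtain
$$\Big\|\frac d{dt}\varphi(X_i)\Big\|\le LD,\qquad|V_i''|\le LD|J_i|,\qquad\|\chi(X_i)-2\|\le\frac\varepsilon2.\tag{3.3}$$

**Lemma 3.5.** *Either all the $\omega_i$ vanish, or $w=|\Omega|>0$ and the numbers $m_i=|J_i|/w$ and $\theta_i=\langle J_i,\Omega\rangle/w^2$ satisfy*
$$\sum_i|\omega_i|\le1.003\,w,\qquad0<0.99\,m_i\le\theta_i\le m_i\le0.55.$$

*Proof.* By (2.4),
$$\chi(X_i)J_i=\omega_i+[V_i,u_i]+[\gamma_i,V_i'].$$
At $t=\frac12$, the bounds (2.5) and (3.3) give
$$|2J_i-\omega_i|\le(\tfrac12+\tfrac18+\tfrac14)\varepsilon|J_i|\le0.15|J_i|.$$
In particular $|\omega_i|\ge1.85|J_i|$. Taking the commutator of $a_j$ with (3.2) gives $p_i\omega_k=t_i\omega_i+[a_j,V_i(t_i)]$. Therefore
$$|(p_i/t_i)\omega_k-\omega_i|\le\tfrac12\varepsilon|J_i|\le0.046|\omega_i|.$$
Thus if one $\omega_i$ vanishes, all do.

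Otherwise any two of them make an angle of at most $\arcsin0.046$, and so does $\Omega$ with each of them. It follows that $w\ge0.998\sum_i|\omega_i|$ and $m_i\le(1.85\cdot0.998)^{-1}<0.55$. Finally, $J_i\neq0$, and its angle with $\Omega$ is at most $\arcsin0.075+\arcsin0.046$. The cosine of this angle exceeds $0.99$. ∎

If the $\omega_i$ vanish, the $P_i$ commute and the triangle is flat. From now on we assume $w>0$.

Let $\Pi=\operatorname{span}(u_1,u_2)$. Let $\mathcal T$ be the orthogonal projection onto $\Pi\oplus\mathbb R\Omega$, and let $\mathcal N$ be the complementary projection. Then $\mathcal TZ\in\Pi$ for symmetric $Z$, and $\mathcal TJ_i=\theta_i\Omega$. The three matrices $\mathcal Na_i$ are equal; call their common value $\nu$. Put
$$\delta_i=\mathcal N[u_i,\Omega],\qquad\Delta=\max_i|\delta_i|,\qquad\beta(Z)=w\,\|\mathcal N(\operatorname{ad}Z)\mathcal T\|.$$
We have $\sum_i\delta_i=0$ and $\Delta\le Dw$. The function $\beta$ is a seminorm on symmetric matrices, and $\beta(u_i)=|\delta_i|$ because $[\Pi,\Pi]=\mathbb R\Omega$.

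**Lemma 3.6.** *For every symmetric $Z$ and every $i$,*
$$\beta(Z)\le\frac{D\Delta}{w}|Z|+D^2|\mathcal NZ|,\qquad\beta(a_i)\le1.003\,\Delta+2D^2|\nu|.$$

*Proof.* For $v=xu_1+yu_2\in\Pi$, put
$$\kappa(v)=\max_l|[v,u_l]|/w=\max\{|x|,|y|,|x-y|\}.$$
The unit ball of $\kappa$ is the hexagon with vertices $\pm u_1,\pm u_2,\pm u_3$. Hence
$$\beta(v)\le\Delta\kappa(v),\qquad\operatorname{spr}v\le D\kappa(v),\qquad\kappa(v)\le D|v|/w.\tag{3.4}$$

Let $Y$ be symmetric. By (3.4), $|[Y,v]|\le D^2|Y||v|/w$ for $v\in\Pi$. After subtracting multiples of $I$, the matrices $u_1,u_2$ have spectral norm at most $D/2$. So $\Omega$ has spectral norm at most $D^2/2$, and $|[Y,\Omega]|\le D^2|Y|$. Since $[Y,v]$ is orthogonal to $[Y,\Omega]$, we conclude that $\beta(Y)\le D^2|Y|$. Applying this to $Y=\mathcal NZ$, and (3.4) to $v=\mathcal TZ$, proves the first inequality.

Each $[a_i,u_l]$ is one of $\omega_j$, $\omega_k$, and $-\omega_j-\omega_k$. Lemma 3.5 therefore gives $\kappa(a_i-\nu)\le1.003+D|\nu|/w$. The second inequality follows from (3.4), $\Delta\le Dw$, and $\beta(\nu)\le D^2|\nu|$. ∎

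**Lemma 3.7.** *There are numbers $\lambda_i>0$ such that $|\delta_i+\lambda_i\nu|\le0.49\,\Delta$ for $i=1,2,3$.*

*Proof.* Fix $i$ and drop it from $\gamma,V,X,J,u,\delta,m,\theta$. Put
$$K=\max_t|\mathcal N\gamma''|,\qquad\eta=\max_t|\mathcal N\gamma''+\tfrac13\theta\delta|.$$
The normal part of (3.2) is
$$(1+p_i)\nu=-\mathcal NV(t_i).\tag{3.5}$$
By (2.5), we get $|\nu|\le K/8$ and $|\mathcal N\gamma|\le K/4$. Lemma 3.6, together with (2.5), (3.3), and $m\le0.55$, gives
$$\beta(V')\le\tfrac12\varepsilon m\Delta+\tfrac12D^2K\le0.047\Delta+0.241K,$$
$$\beta(\gamma)\le(1.003+\tfrac18\varepsilon m)\Delta+\tfrac38D^2K.$$
Since $\gamma'=u+V'$, both $\beta(\gamma)$ and $\beta(\gamma')$ are at most
$$B=1.047\Delta+0.241K.$$

If $T$ is a product of $r$ factors, each equal to $X$ or $X'$, then $\|\mathcal NT\mathcal T\|\le rD^{r-1}B/w$. This follows by induction, inserting $\mathcal T+\mathcal N$ between the factors. Write $\frac d{dt}\varphi(X)=\frac13X'+R$. Applying the product bound term by term and using (2.3), we find
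$$\|\mathcal NR\,\mathcal T\|\le0.051B/w,\qquad\|\mathcal N\chi(X)\mathcal T\|\le LDB/w.\tag{3.6}$$

Next we estimate $\mathcal NJ$. By (2.4),
$$\mathcal N\chi(X)\mathcal NJ=\mathcal N[\gamma,u]+\mathcal N[\gamma,V']-\mathcal N\chi(X)\mathcal TJ.$$
Evaluate this at $t=\frac12$. The first term on the right equals $\mathcal N[\mathcal N\gamma,u]$, so its norm is at most $DK/4$. The second has norm at most
$$D|\mathcal NV'|+B|V'|/w\le DK/4+LDBm/4.$$
The third has norm at most $LDBm$. The self-adjoint operator $\chi(X)$ is at least $1.915$ by (3.3), so the left side has norm at least $1.915|\mathcal NJ|$. Consequently
$$LD|\mathcal NJ|\le\frac{\varepsilon}{1.915}\Big(\frac K2+\frac54LBm\Big)\le0.045K+0.039Bm.\tag{3.7}$$

Now substitute $J=\theta\Omega+\mathcal NJ$ in the first equation of (2.4):
$$\mathcal N\gamma''+\tfrac13\theta\delta=-\tfrac13\theta\,\mathcal N[V',\Omega]-\mathcal NR\,\mathcal TJ-\mathcal N\Big(\frac d{dt}\varphi(X)\Big)\mathcal NJ.$$
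The bound for $\beta(V')$, together with (3.3), (3.6), and (3.7), yields
$$\eta\le\tfrac13m(0.047\Delta+0.241K)+0.09Bm+0.045K\le0.11\,m\Delta+0.102K.$$
Since $K\le\frac13m\Delta+\eta$, it follows that
$$\eta\le\frac{0.144}{0.898}\,m\Delta\le0.163\,\theta\Delta.$$

Finally, $-\mathcal NV(t_i)$ is $t_i(1-t_i)/2$ times a weighted average of $\mathcal N\gamma''$. Thus (3.5) gives $|\delta+\lambda_i\nu|\le3\eta/\theta\le0.49\Delta$, where
$$\lambda_i=\frac{6(1+p_i)}{t_i(1-t_i)\theta}>0.\qquad∎$$

*Proof of Theorem 3.4.* Suppose that $\Delta>0$, and say $|\delta_1|=\Delta$. Lemma 3.7 with $i=1$ gives $-\lambda_1\langle\nu,\delta_1\rangle\ge0.51\Delta^2$, so $\langle\nu,\delta_1\rangle<0$. The same lemma with $i=2,3$ then gives $\langle\delta_i,\delta_1\rangle\ge-0.49\Delta^2$. Hence
$$0=\langle\delta_1+\delta_2+\delta_3,\delta_1\rangle\ge0.02\,\Delta^2,$$
a contradiction. Thus $\Delta=0$, and Lemma 3.7 now gives $\nu=0$. This means that $[\Pi,\Omega]\subset\Pi$ and $a_1,a_2,a_3\in\Pi$. By Lemma 2.2, the triangle has the form (H). ∎

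In case (H), the three determinants are equal. Moreover, the eigenvalues of $P_i^{-1}P_j$ fall into geometric progressions $q^{k},q^{k-2},\dots,q^{-k}$, with a single $q$ for each side. This gives a quick way to exclude concurrency. For example, take $P_1=I$ and $P_2=\operatorname{diag}(q^2,q^{-1},q^{-1})$, and let $P_3\in\mathcal{SP}(3)$ not commute with $P_2$. If $P_2$ and $P_3$ are close to $I$, this triangle has no Ceva point.

### 3.2. Triangles of $2\times2$ matrices

For $n=2$ the bound on $h$ can be removed. The estimates above are replaced by a convexity property of the hyperbolic plane.

**Lemma 3.8.** *Let $Q(s)$ be a nonconstant geodesic of $\mathcal{SP}(2)$ that does not pass through $I$. For every $s_0$, the function $s\mapsto\langle\operatorname{Log}Q(s),\operatorname{Log}Q(s_0)\rangle$ is strictly convex.*

*Proof.* After an orthogonal congruence and an affine change of parameter, we have for some $d>0$
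$$Q(s)=zI+(\sinh d\cosh s)E_1+(\sinh s)E_2,\qquad z=\cosh d\cosh s.$$
By (2.6), $\operatorname{Log}Q=g(z)(Q-zI)$, where
$$g(\cosh r)=\frac r{\sinh r},\qquad\text{that is,}\qquad g(z)=\int_0^\infty\frac{d\tau}{z+\cosh\tau}.$$
The first formula gives $(z^2-1)g_{zz}+3zg_z+g=0$. The second gives $0<zg_{zz}<-2g_z$.

The function in question is a positive multiple of $g(z)y$, where
$$y=\sinh^2d\,\cosh s\cosh s_0+\sinh s\sinh s_0.$$
With $z_0=\cosh d\cosh s_0$, we have $y<z_0z$ and
$$y''=y,\qquad z''=z,\qquad z'^2=z^2-1-\sinh^2d,\qquad z'y'-zy=-z_0\sinh^2d.$$
Therefore
$$(g(z)y)''=\sinh^2d\,(-2z_0g_z-yg_{zz})>z_0\sinh^2d\,(-2g_z-zg_{zz})>0.\qquad∎$$

Let $M$ be the $3\times3$ coefficient matrix on the left of (3.2). Its $i$th row has the entries $p_i$, $1-t_i$, $t_i$ in columns $i$, $j$, $k$.

**Lemma 3.9.** *If $I$ is a Ceva point of a nondegenerate triangle in $\mathcal{SP}(2)$, then $M$ is invertible.*

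*Proof.* Write $v_i=V_i(t_i)$. The point $I$ is interior to the triangle, so it lies on none of the geodesics containing the sides. Lemma 3.8 gives $\langle v_i,a_j\rangle<0$ and $\langle v_i,a_k\rangle<0$. Some combination of $a_1,a_2,a_3$ with positive coefficients vanishes, so $\langle v_i,a_i\rangle>0$.

Suppose that $y^TM=0$ with $y\ne0$. Since $M$ has positive entries, $y$ has entries of both signs. After changing its sign and relabeling, we may assume $y_1>0\ge y_2,y_3$. Equation (3.2) gives $\sum_iy_iv_i=0$. But the inner product of this sum with $a_1$ is positive. ∎

**Theorem 3.10.** *For arbitrary $P_1,P_2,P_3\in\mathcal P(2)$, the three conditions of Theorem 3.4 are equivalent. They hold if and only if the triangle is flat or $\det P_1=\det P_2=\det P_3$.*

*Proof.* Triangles of these two kinds are planar, so by Proposition 3.3 it suffices to consider a triangle with Ceva point $I$. Geodesics respect the splitting $\mathcal P(2)=\mathcal{SP}(2)\times\mathbb R$. Thus $I$ is also a Ceva point of the matrices $P_i/\sqrt{\det P_i}$, with the same parameters.

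If that triangle is degenerate, the $P_i$ commute. Otherwise $M$ is invertible by Lemma 3.9. Since $\operatorname{tr}V_i=0$, taking traces in (3.2) shows that $M$ annihilates the vector with entries $\ln\det P_i$. Hence all three determinants equal one. ∎

For medians, the argument extends to a class of triangles of arbitrary size and dimension.

**Proposition 3.11.** *Suppose that $P_1,P_2,P_3$ are simultaneously congruent to block-diagonal matrices with a common block structure and blocks of order at most two. Then the medians meet if and only if the triangle is planar.*

*Proof.* These block-diagonal matrices form a product of lines and copies of $\mathcal{SP}(2)$. If the triangle is degenerate in every factor, it is flat. Otherwise, suppose that the medians meet, and move the common point to $I$ by a block-diagonal congruence. The numbers $p_i$ are the same in all factors, and $M$ is invertible by Lemma 3.9. In a factor where the triangle is degenerate, the $V_i$ vanish, so (3.2) shows that all three vertices are the identity.

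In a nondegenerate factor, write the vertices as $Q_i=e^{r_ie_i}$, as in (2.6). The medians meet only at the normalized sum, so $\sum_iQ_i=\sigma I$. That is,
$$\sigma=\sum_i\cosh r_i,\qquad\sum_i(\sinh r_i)e_i=0.\tag{3.8}$$
The matrix $Q_j+Q_k=\sigma I-Q_i$ is a multiple of $Q_i^{-p_i}$, whence
$$\tanh(p_ir_i)=\frac{\sinh r_i}{\sigma-\cosh r_i}.$$
By (3.8), $\sinh r_i\le\sinh r_j+\sinh r_k$. This implies $\cosh r_i<\cosh r_j+\cosh r_k$, and so $p_i<1$. Rearranging gives
$$\sigma=\frac{\sinh((1+p_i)r_i)}{\sinh(p_ir_i)},\qquad\frac{\cosh r_i}\sigma=\Big(1+\frac{\tanh r_i}{\tanh(p_ir_i)}\Big)^{-1}.$$
For $0<p_i<1$, both right sides increase strictly with $r_i$. Each $\cosh r_i/\sigma$ is therefore a strictly increasing function of $\sigma$. These three numbers have sum one, so the $p_i$ determine $\sigma$ and the $r_i$. Then (3.8) determines the angles between the $e_i$.

Thus the triangles in all nondegenerate factors are orthogonally congruent. This is case (H), with $\rho$ a sum of copies of $S^1$ and $S^0$. The converse is Proposition 3.3. ∎

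### 3.3. The geometric mean and the medians

We can now decide when the picture in [10] describes the geometric mean. The step within the hyperbolic plane is elementary; see [7] for related coincidences between barycenters in hyperbolic space.

**Theorem 3.12.** *Assume that $h(P_i,P_j)\le\ln2$ for all $i,j$, or that $n=2$, or that the hypothesis of Proposition 3.11 holds. Then $\mathfrak G(P_1,P_2,P_3)$ lies on all three medians if and only if the triangle is flat, or has the form* (H) *with $Q_1,Q_2,Q_3$ equilateral.*

*Proof.* In a flat triangle, the first point in (3.1) is the geometric mean. By the preceding results, it remains to consider case (H) with $\rho$ nontrivial and $Q_1,Q_2,Q_3$ nondegenerate. The medians then have exactly one common point.

After congruences, we may assume that $C=I$ and $\sum_iQ_i=\sigma I$, so that (3.8) holds. The common point $I$ is the geometric mean exactly when $\sum_i\operatorname{Log}\rho(Q_i)=0$, that is, when $\sum_ir_ie_i=0$. The $e_i$ span a plane, so they satisfy only one linear relation up to scale. By (3.8), the condition holds exactly when the three numbers $\sinh r_i/r_i$ are equal, or equivalently when $r_1=r_2=r_3$. Finally,
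$$2\sigma\cosh r_i=\sum_l\operatorname{tr}(Q_i^{-1}Q_l),$$
and $\frac12\operatorname{tr}(Q_i^{-1}Q_l)$ is the hyperbolic cosine of the distance from $Q_i$ to $Q_l$ in $\mathbb H^2$. Hence the $r_i$ are equal exactly when the three sides are equal. ∎

For example, the matrices $I$, $\operatorname{diag}(2,\frac12)$, and $\frac14\left[\begin{smallmatrix}5&3\\3&5\end{smallmatrix}\right]$ form a right triangle in $\mathcal{SP}(2)$. Its medians meet, but not at its geometric mean.

## 4. Conclusion

For $2\times2$ matrices, and in every dimension for triangles of projective diameter at most $\ln2$, the existence of one Ceva point forces the triangle into a totally geodesic surface. The medians then meet at the explicit point (3.1). In a nonflat triangle, this point is the geometric mean only in the equilateral case.

Every symmetric space of noncompact type is, after rescaling its irreducible factors, a totally geodesic submanifold of some $\mathcal P(n)$ [6]. Theorem 3.4 therefore also shows that, in such a space, a sufficiently small nondegenerate triangle with concurrent medians lies in a totally geodesic surface.

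We have not been able to remove the bound $\ln2$ for general triangles with $n\ge3$. It arises from the estimates in Lemma 3.7, and we know of no nonplanar triangle with a Ceva point. Whether one exists remains open.
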